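# When averaging convergent learners diverges: the phase diagram of sparse-aggregation SGD under multiplicative noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sparse-aggregation stochastic gradient descent (*SASGD*), also known as local SGD, $p$ learners each take $T$ steps and then average their models. The standard guarantees assume a small learning rate and never improve as $T$ grows. We determine the actual behavior of the method, with no upper limit on the learning rate, when the gradient noise is linear and multiplicative, as in least squares with an exact fit. For every fixed problem of this kind with a finite fourth moment, and almost every learning rate, we compute the limit of the almost-sure convergence exponent as $T\to\infty$ and $(\log p)/T\to c\in(0,\infty)$.**

**The limit need not be monotone in $c$. Its supremum is the first-moment growth rate of one learner, which gives a sharp criterion for averaging to be safe. For every noiseless linear regression problem with nondegenerate Gaussian inputs, there is a range of learning rates at which one learner converges, while *SASGD* with large $p$ converges for short and for long intervals and diverges for $T$ between two explicit multiples of $\log p$. On these problems, at every learning rate, any $p\ge2$ learners have a worse exponent per local step than one learner once $T$ is large. We also obtain local stability and instability results for smooth networks trained on finite data sets.**

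## I. Introduction

Periodic model averaging is a standard way to reduce communication in distributed training. Cong, Bhardwaj and Feng [5] studied it under the name *SASGD* and asked how the number of samples needed for convergence depends on the aggregation interval $T$. They proved an upper bound on the average gradient norm and showed that this bound deteriorates as $T$ grows. Their experiments were less regular. On one data set the cost of a long interval grew with the number of learners $p$. On another, with 16 learners, the longest interval was the best. They also found that the learning rate prescribed by theory for asynchronous SGD was twenty times smaller than one that trained well.

Worst-case bounds for local SGD have since become much sharper (e.g., see [19], [21], [10], [16]). On quadratics, Woodworth *et al.* [21] obtain a guarantee that does not depend on how often the learners communicate. Jain *et al.* [13] analyze model averaging for least squares. These are bounds in expectation, under bounded noise or at learning rates for which one learner is stable in mean square. They support the view that averaging removes noise, so that more learners and more communication can only help.

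Mean-square stability [22] is, however, not necessary for convergence. SGD can converge almost surely while its moments blow up. What decides is a Lyapunov exponent, both at minima [12], [3] and at saddle points that attract SGD [23], [4]. Federated training has also been observed to run near the edge of stability [15]. The closest distributed result we know is that of Gürbüzbalaban *et al.* [11], who show that gossip at every step can make the tails of the iterates lighter or heavier. To our knowledge, the dependence of the almost-sure exponent on $T$ and $p$ has not been determined.

We determine it for linear multiplicative noise in any fixed dimension, for almost every learning rate, in the limit of long intervals with $c=(\log p)/T$ held positive (Theorem 1). The limit depends on $p$ and $T$ only through $c$, so doubling the interval is offset by squaring the number of learners. The formula and its proof lead to three conclusions.

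- Averaging is safe for all $p$ and $T$ if the first-moment exponent of one learner is negative. If that exponent is positive, some choice of $p$ and $T$ is unstable, again for almost every learning rate (Theorem 5).
- The worst interval can be an intermediate one. *SASGD* can diverge in a window $T\asymp\log p$ and converge on both sides of it (Theorem 6).
- This window occurs, for some learning rates, on every noiseless Gaussian regression problem. On each such problem even two learners can diverge where one converges (Theorem 8).

The mechanism is that of Derrida's random energy model [6]: an average of exponentially many products can be dominated by its largest term. For scalars, the corresponding phases are known for positive weights [1] and for complex weights [7], [14], and our formula has the same form. We need it for non-commuting matrices with an arbitrary law, multiplied over infinitely many rounds. This requires a lower bound that is uniform in direction and that survives rare cancellations between learners. Our use of irreducibility to join matrix products follows an idea found in [8], and convex rate functions for such products appear in [18].

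Section II gives the setting and a small example. Section III proves the formula. Section IV derives its consequences, including those for nonlinear models. Section V concludes.

## II. Model averaging at practical learning rates

### A. Setting

In one round of *SASGD*, each learner copies the shared vector and takes $T$ SGD steps with learning rate $\gamma$. The shared vector then moves by $-\gamma_p$ times the sum of all $pT$ gradients. We take $\gamma_p=\gamma/p$, which is model averaging, except in Corollary 7. We assume the following.

- Independent sampling: all minibatches $z$, each of $M$ samples, are independent and identically distributed.
- Linear multiplicative noise: the minibatch gradient is $G(x,z)=H_zx$, where $H_z$ is a symmetric $m\times m$ matrix, possibly indefinite.
- Finite moment: $\mathbb E\|H_z\|^4<\infty$.

The second assumption is exact for least squares when some vector, taken as the origin, fits every sample. It is also the linearization of a smooth model at any point where all sample gradients vanish. By *Gaussian regression* we mean $H_z=\frac1M\sum_{i\le M}a_ia_i^\top$ with independent $a_i\sim N(0,\Sigma)$ and $\Sigma\succ0$.

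| | |
|---|---|
| $A:=$ | $I-\gamma H_z$, one local step |
| $\bar A,\ \rho:=$ | $\mathbb EA$ and $\Vert\bar A\Vert$ |
| $B_n:=$ | A product $A_n\cdots A_1$ of independent steps |
| $R:=$ | The average of $p$ independent copies of $B_T$ |
| $\lambda(p,T):=$ | The convergence exponent per local step |
| $\lambda_1:=$ | $\lambda(1,1)$, the exponent of one learner |
| $\Lambda(s):=$ | The $s$-th moment exponent of one learner |

TABLE I: Notation

Tab. I collects the notation. Norms are Euclidean or spectral, $\log^\pm t=\max\{\pm\log t,0\}$, and $C$ denotes constants that do not depend on $p$ or $T$. The shared vector satisfies $x_{k+1}=R_kx_k$ with independent copies $R_k$ of $R$. By the Furstenberg–Kesten theorem [9], almost surely,

$$\lambda(p,T):=\lim_{K\to\infty}\frac{\log\|R_K\cdots R_1\|}{KT}=\inf_K\frac{\mathbb E\log\|R_K\cdots R_1\|}{KT}.\tag{1}$$

We say that *SASGD* *converges* if $\lambda(p,T)<0$. If this exponent is finite, reducing the error by a factor $\epsilon$ takes $(1+o(1))\,pM\log(1/\epsilon)/|\lambda(p,T)|$ samples. We say that it *diverges* if $\|x_k\|\to\infty$ almost surely from every $x_1\ne0$.

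For $0<s\le4$, submultiplicativity allows us to define

$$\Lambda(s)=\lim_{n\to\infty}\tfrac1n\log\mathbb E\|B_n\|^s=\inf_n\tfrac1n\log\mathbb E\|B_n\|^s.\tag{2}$$

The function $\Lambda$ is convex, and $\Lambda(1)\ge\log\rho$ by Jensen's inequality. Exchanging the infima over $s$ and $n$ shows that $\Lambda(s)/s$ decreases to $\lambda_1$ as $s\downarrow0$.

We call a problem *irreducible* if $H_z$ is not constant and no proper nonzero subspace is invariant under every matrix in its support. The matrices are symmetric, so the orthogonal complement of an invariant subspace is invariant. Every problem therefore splits into irreducible blocks and constant one-dimensional blocks, and $\lambda(p,T)$ is the largest of their exponents. A constant block has exponent $\log|A|$.

### B. An example with five samples

Consider scalar least squares with inputs $1,1,1,1,4$, zero labels and $M=1$. The objective has curvature $L=4$. Take the textbook learning rate $\gamma=1/L$, at which gradient descent finishes in one step. Then $A=3/4$ with probability $4/5$, and $A=-3$ otherwise.

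One learner converges, since $\lambda_1=\frac15\log\frac{243}{256}\approx-0.01042$. Two learners with $T=1$ also converge, since

$$\lambda(2,1)=0.64\log\tfrac34+0.32\log\tfrac98+0.04\log3<-0.1.$$

For general $T$ we have $R=\frac12(\frac34)^T\big((-4)^{Z_1}+(-4)^{Z_2}\big)$, where $Z_1,Z_2$ are independent and binomial with parameters $T$ and $1/5$. Thus $|R|$ lies between $3/8$ and $1$ times $(\frac34)^T4^{\max\{Z_1,Z_2\}}$. With $Z=Z_1-Z_2$,

$$T\lambda_1+(\log2)\,\mathbb E|Z|-\log\tfrac83\ \le\ T\lambda(2,T)\ \le\ T\lambda_1+(\log2)\,\mathbb E|Z|.$$

At $T=50$ we have $\mathbb EZ^2=16$ and $\mathbb EZ^4=768.64$. Hölder's inequality in the form

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\tag{3}$$

gives $\mathbb E|Z|>2.3$. Hence $50\lambda(2,50)>0.09$, and *SASGD* diverges. For $T\ge1500$, the bound $\mathbb E|Z|\le\sqrt{0.32T}$ shows that it converges again.

Each aggregation hands both learners, up to a constant factor, the error of the unluckier one. This costs order $\sqrt T$ in the logarithm of the error, which can exceed the progress made in the round.

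## III. The convergence exponent of *SASGD*

Some learning rates must be excluded. In the example, if $5$ divides $p$, the learners cancel exactly with positive probability and $\lambda(p,T)=-\infty$. We call $\gamma$ *regular* if the following two conditions hold, uniformly over unit vectors $u,x$ and real $b$.

- (R1) There is $n_0$ such that for each $n\ge n_0$, some $\delta_n>0$ satisfies $\mathbb P(|\langle u,B_nx\rangle-b|\ge\delta_n)\ge\delta_n$.
- (R2) $\mathbb E(\log^-\|Rx\|)^2\le CT^2\log^2(2pT)$ for all $p$ and $T$.

Write $\delta=\delta_{n_0}$. Taking $u$ to be a top right singular vector of a fixed matrix $Y$ gives

$$\mathbb P\big(\|YB_{n_0}x\|\ge\delta\|Y\|\big)\ge\delta.\tag{4}$$

Iterating with $Y=I$ shows that $\Lambda$ is finite. Let $c_*=\Lambda'_+(1)-\Lambda(1)$, where $\Lambda'_+$ is the right derivative, and define

$$\psi_s(c)=\frac{\Lambda(s)+(1-s)c}{s},\qquad\Psi(c)=\inf_{0<s\le2}\psi_s(c),$$

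$$\Phi(c)=\begin{cases}\Psi(c),&c\le c_*,\\ \max\{\Psi(c),\log\rho\},&c>c_*.\end{cases}\tag{5}$$

**Theorem 1.** *For an irreducible problem, Lebesgue-almost every $\gamma>0$ is regular. For Gaussian regression, every $\gamma>0$ is regular. If $\gamma$ is regular, $T\to\infty$ and $(\log p)/T\to c\in(0,\infty)$, then*

$$\lambda(p,T)\to\Phi(c).$$

*If moreover $\Phi(c)>0$, then* SASGD *diverges for all large $T$ along the sequence.*

For a general problem and almost every $\gamma$, the limit is therefore the maximum of the limits of its blocks.

Informally, a minimizer $s<2$ means that a few extreme learners determine the average. The minimizer $s=2$ corresponds to central-limit fluctuations, and $\log\rho$ to the law of large numbers. A mean-square analysis uses only $s=2$ and gives a bound that is monotone in $c$.

The tangent to $\Lambda$ at $1$ gives $\Lambda(s)\ge s\Lambda'_+(1)-c_*$. Letting $s\downarrow0$ shows that $c_*\ge0$, and rearranging gives

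$$\psi_s(c)\ge\Lambda(1)+(c-c_*)(1/s-1).\tag{6}$$

Since $\psi_1=\Lambda(1)$, the infimum defining $\Psi$ may be restricted to $s\le1$ when $c\le c_*$, and to $s\ge1$ when $c\ge c_*$. We now prove the theorem in three parts.

### A. Upper bound

**Lemma 2.** *For every $\gamma$, $p$ and $T$,*

$$\lambda(p,T)\le\psi_s\big((\log p)/T\big)\qquad(0<s\le1),\tag{7}$$

$$\mathbb E\|R-\bar A^T\|^s\le8m^2p^{1-s}\,\mathbb E\|B_T\|^s\qquad(1\le s\le2).\tag{8}$$

*Proof.* The product $R_K\cdots R_1$ is the average of $p^K$ matrices, each distributed as $B_{KT}$. For $s\le1$, subadditivity of $t\mapsto t^s$ gives

$$\mathbb E\|R_K\cdots R_1\|^s\le p^{K(1-s)}\,\mathbb E\|B_{KT}\|^s.$$

Jensen's inequality and (1) give (7).

For independent centered variables and $1\le s\le2$, the von Bahr–Esseen inequality [20] states that $\mathbb E|\sum X_j|^s\le2\sum\mathbb E|X_j|^s$. Apply it to each entry of $R-\bar A^T$. Centering costs a factor at most $2^s$, and $\|Y\|^s\le\sum_{i,j}|Y_{ij}|^s$ for any matrix $Y$. This gives (8). □

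By (1), (8) and Minkowski's inequality, for $1\le s\le2$,

$$T\lambda(p,T)\le\log\Big(\rho^T+\big(8m^2p^{1-s}\,\mathbb E\|B_T\|^s\big)^{1/s}\Big).\tag{9}$$

Using (7) when $c\le c_*$ and (9) when $c>c_*$, we obtain $\limsup\lambda(p,T)\le\Phi(c)$.

### B. Regular learning rates

**Lemma 3.** *Almost every $\gamma>0$ is regular for an irreducible problem, and every $\gamma>0$ is regular for Gaussian regression.*

*Proof.* We first prove (R1). Exclude the finitely many $\gamma$ for which two eigenvalues of $\bar A$, possibly equal, sum to zero. Then $\bar A$ is invertible and is a polynomial in $\bar A^2$.

Let $\mathcal W_n$ be the span of all products of $n$ matrices from the support of $A$. Fix $x\ne0$ and put $E_n=\mathcal W_nx$. Then $AE_n\subseteq E_{n+1}$ for every $A$ in the support, and also for $\bar A$. So $\dim E_n$ is nondecreasing, and $E_{n+1}=\bar AE_n$ from some index $n_1$ on.

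The subspaces $\bar A^{2k}E_{n_1}$ converge to an $\bar A^2$-invariant subspace $E$ of the same dimension. To see this, put a basis of $E_{n_1}$ in echelon form with respect to an eigenbasis of $\bar A^2$ ordered by decreasing eigenvalue. The normalized images of the basis vectors then converge to independent eigenvectors.

The subspace $E$ is also $\bar A$-invariant. Passing to the limit in $AE_n\subseteq\bar AE_n$ gives $AE\subseteq E$, so $E=\mathbb R^m$ by irreducibility. The open sets $\{x:\mathcal W_nx=\mathbb R^m\}$ thus increase with $n$ and cover the unit sphere. By compactness, one of them, with index $n_2$, contains the sphere.

Let $n\ge2n_2+1$ and choose distinct $A,A'$ in the support. The spaces $\mathcal W_k$ are closed under transposition. Hence, for all unit $u,x$, some products $W,W'$ of total length $n-1$ satisfy $\langle u,W(A-A')W'x\rangle\ne0$. For an independent copy $B_n'$ of $B_n$, the continuous function

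$$(u,x)\mapsto\mathbb E\min\{1,|\langle u,(B_n-B_n')x\rangle|\}$$

is therefore positive. Call its minimum $4\delta_n$. The two copies of $\langle u,B_nx\rangle$ differ by at least $2\delta_n$ with probability at least $2\delta_n$. On that event one of them is at least $\delta_n$ from $b$, which proves (R1).

For (R2), fix the samples and regard $\det R$ as a polynomial in $\gamma$. Its degree is at most $mT$ and its value at $0$ is $1$. So it equals $\prod_{i\le mT}(1-\gamma w_i)$ for some complex $w_i$. For all complex $w$ and $\Gamma>0$,

$$\int_0^\Gamma|1-\gamma w|^{-1/2}\,d\gamma\le4\Gamma.$$

Indeed, the integrand is at most $\sqrt2$ if $|w|\le1/(2\Gamma)$, and at most $\sqrt{2\Gamma}\,|\gamma-\operatorname{Re}(1/w)|^{-1/2}$ otherwise. The arithmetic–geometric mean inequality and Tonelli's theorem now give

$$\int_0^\Gamma\sum_{p,T}(pT)^{-2}\,\mathbb E|\det R|^{-1/(2mT)}\,d\gamma<\infty.$$

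So for almost every $\gamma$ there is $C$ such that, for all $p,T$ and $t>0$,

$$\mathbb P\big(\log^-|\det R|\ge2mTt\big)\le C(pT)^2e^{-t}.$$

Integrating gives $\mathbb E(\log^-|\det R|)^2\le CT^2\log^2(2pT)$. Likewise, $\mathbb E\|R\|\le(\mathbb E\|A\|)^T$ gives $\mathbb E(\log^+\|R\|)^2\le CT^2$. Since $\|Rx\|\ge|\det R|/\|R\|^{m-1}$, (R2) follows.

For Gaussian regression we use the Carbery–Wright inequality [2]: a nonzero quadratic polynomial $Q$ of a Gaussian vector satisfies $\mathbb P(|Q|\le t(\mathbb EQ^2)^{1/2})\le C\sqrt t$. The variance of $\langle u,Ax\rangle$ is at least $\gamma^2\lambda_{\min}(\Sigma)^2/M$, so

$$\mathbb P(|\langle u,Ax\rangle-b|\le t)\le C\sqrt{t/\gamma}.\tag{10}$$

Applying (10) one step at a time proves (R1) with $n_0=1$. For (R2), apply it along the first learner's steps, absorbing the other learners into $b$ at the last step. This bounds $\log^-\|Rx\|$ by $\log p$ plus $T$ terms with bounded second moments. □

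### C. Lower bound

The main step is to show that, with high probability, the learners do not cancel below the scale $e^{T\Psi(c)}$ in any prescribed direction.

**Lemma 4.** *Let $\gamma$ be regular, $T\to\infty$ and $(\log p)/T\to c\in(0,\infty)$. Then $\Psi(c)$ is finite. For each $\epsilon>0$ there is $\epsilon'>0$ such that, for large $T$ and all unit $u,x$,*

$$\mathbb P\big(|\langle u,Rx\rangle|<e^{T(\Psi(c)-\epsilon)}\big)\le e^{-\epsilon'T}.$$

*Proof.* Call $(\alpha,\beta)$ *attainable* if there is $\kappa>0$ such that, for all large $T$, all unit $u,x$ and all $b$,

$$\mathbb P\big(|\langle u,B_Tx\rangle-b|\ge\kappa e^{\alpha T}\big)\ge\kappa e^{-\beta T}.\tag{11}$$

The set $\mathcal S$ of attainable pairs is convex. To combine two pairs, split the $T$ steps in the desired proportion. Use the first pair with $b=0$ to bound the norm after the first part, and then use the second pair conditionally.

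Next we produce attainable pairs. Suppose $t>0$ and $q=\mathbb P(\|B_n\|\ge t)>0$. By (4), a stretch of $n_0+n$ steps multiplies the norm of any given vector by at least $\delta t$ with probability at least $\delta q$. Divide the $T$ steps into such stretches and a final stretch of length in $[n_0,2n_0+n)$, to which (R1) applies. This shows that

$$\frac{1}{n+n_0}\big(\log(\delta t),\,-\log(\delta q)\big)\in\mathcal S.\tag{12}$$

By (R2) with $p=1$, we have $B_n\ne0$ almost surely. We can thus take $q\ge1/2$ for every $n$, so $\inf_{\mathcal S}\beta=0$. Any attainable pair satisfies $\Lambda(s)\ge s\alpha-\beta$. One with $\beta<c$ therefore gives $\Psi(c)\ge\alpha-c>-\infty$.

Now fix $s\in(0,2]$ and let $W_n=\sup_tt^s\,\mathbb P(\|B_n\|\ge t)$. Splitting the tail integral at $e^{-Cn}$ and $e^{Cn}$ gives

$$e^{n\Lambda(s)}\le\mathbb E\|B_n\|^s\le e^{-sCn}+2sCnW_n+e^{-sCn}(\mathbb E\|A\|^{2s})^n.$$

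For large $C$ this implies $W_n\ge e^{n\Lambda(s)}/(4sCn)$. Letting $n\to\infty$ in (12), we obtain

$$\sup_{\mathcal S}\,(s\alpha-\beta)\ge\Lambda(s).\tag{13}$$

Put $\zeta=\Psi(c)+c-\epsilon/2$. We claim that $\mathcal S$ meets the open wedge

$$\{(\alpha,\beta):\ \beta<c,\ \ \alpha+(c-\beta)/2>\zeta\}.$$

The wedge has apex $(\zeta,c)$ and edge directions $(1,0)$ and $(-1,-2)$. If it missed $\mathcal S$, a separating line would give $s\in[0,2]$ with $s\alpha-\beta\le s\zeta-c$ on $\mathcal S$. The case $s=0$ contradicts $\inf_{\mathcal S}\beta=0$. For $s>0$, (13) gives $\psi_s(c)\le\zeta-c<\Psi(c)$, which is also impossible.

Fix an attainable pair in the wedge. We use the Kolmogorov–Rogozin inequality [17, Ch. III]: if independent $X_1,\dots,X_p$ each avoid any given closed interval of length $t$ with probability at least $q$, then

$$\mathbb P\Big(\Big|\sum_jX_j\Big|\le r\Big)\le\frac{Cr}{t\sqrt{pq}}\qquad\text{for all }r\ge t.$$

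By (11), it applies to the $p$ copies of $\langle u,B_Tx\rangle$ with $t=\kappa e^{\alpha T}$ and $q=\kappa e^{-\beta T}$. Choose $0<4\epsilon'<\min\{c-\beta,\epsilon\}$ and $r=t\sqrt{pq}\,e^{-2\epsilon'T}$. For large $T$ we have $r\ge t$, and the probability is at most $e^{-\epsilon'T}$. Finally,

$$\tfrac1T\log(r/p)\to\alpha+\tfrac{c-\beta}{2}-c-2\epsilon'>\Psi(c)-\epsilon.\qquad\square$$

*Proof of Theorem 1.* Only the lower bound and divergence remain. Write $\Phi$ and $\Psi$ for their values at $c$, and let $D=\Phi-\Psi\ge0$. Let $v$ be a unit eigenvector of $\bar A$ with eigenvalue $\pm\rho$. Define the norm

$$N(x)=\max\{|\langle v,x\rangle|,\ e^{-DT}\|x\|\}.$$

Fix $\epsilon>0$ and a unit vector $x$. We show that

$$|\langle v,Rx\rangle|\ge\tfrac12e^{T(\Phi-2\epsilon)}N(x)\tag{14}$$

outside an event whose probability is exponentially small in $T$, uniformly in $x$.

If $D=0$, this follows from Lemma 4. If $D>0$, then $c>c_*$, $\Phi=\log\rho$, and $\Psi=\psi_s(c)$ for some $s\in[1,2]$. By (8) and Markov's inequality, $\|R-\bar A^T\|\le e^{T(\Psi+\epsilon)}$ except with exponentially small probability. When this bound and $|\langle v,Rx\rangle|\ge e^{T(\Psi-\epsilon)}$ both hold,

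$$\rho^T|\langle v,x\rangle|\le|\langle v,Rx\rangle|+e^{T(\Psi+\epsilon)}\le2e^{2\epsilon T}|\langle v,Rx\rangle|.$$

Since $e^{T\Phi}N(x)=\max\{\rho^T|\langle v,x\rangle|,e^{T\Psi}\}$, (14) follows.

On the exceptional event we use $\log(N(Rx)/N(x))\ge-DT-\log^-\|Rx\|$. By (R2) and the Cauchy–Schwarz inequality, this event costs $o(1)$ in expectation. Thus, for large $T$,

$$\inf_{x\ne0}\ \mathbb E\log\frac{N(Rx)}{N(x)}\ge T(\Phi-3\epsilon).\tag{15}$$

For fixed $p$ and $T$, the increments of $\log N(x_k)$ have uniformly bounded conditional second moments, by (R2) and $\mathbb E\|R\|<\infty$. The martingale strong law gives

$$\liminf_{K\to\infty}\frac{\log\|x_{K+1}\|}{KT}\ge\Phi-3\epsilon$$

almost surely from every $x_1\ne0$. This proves both remaining claims. □

## IV. Consequences

### A. Impact of $T$ on convergence

The function $\psi_s(c)$ is nondecreasing in $c$ for $s\le1$ and nonincreasing for $s\ge1$. By (6), $\Phi$ is therefore unimodal. It starts at the single-learner exponent $\lambda_1$, reaches its peak $\Lambda(1)$ at $c_*$, and tends to the gradient-descent exponent $\log\rho$ as $c\to\infty$. When $c_*>0$, the limiting exponent is worst at $T\approx(\log p)/c_*$. No other pattern of averaging does worse.

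**Theorem 5.** *(a) Suppose the learners start at $x_1$ and, after any local step, may replace their models by convex combinations of the current models, with weights independent of the samples. Then after $t$ steps every model has expected norm at most $\mathbb E\|B_t\|\,\|x_1\|$. If $\Lambda(1)<0$, all models tend to zero almost surely.*

*(b) For almost every $\gamma$, we have $\sup_{p,T}\lambda(p,T)=\Lambda(1)$.*

*Proof.* Each model is a convex combination of vectors distributed as $B_tx_1$. If $\Lambda(1)<0$, the expected norms are summable over $t$. This proves (a).

For (b), the upper bound is (7) with $s=1$. For the lower bound, take a block that attains $\Lambda(1)$. The claim is immediate if the block is constant. Otherwise apply Theorem 1 and let $c\downarrow c_*$, using $\Phi(c)\ge\Lambda(1)-(c-c_*)/2$ from (6). □

When $\lambda_1<0<\Lambda(1)$, one learner converges but averaging is not safe. To locate the unsafe intervals, define

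$$c_-=\sup_{0<s<1}\frac{-\Lambda(s)}{1-s},\qquad c_+=\inf_{1<s\le2}\frac{\Lambda(s)}{s-1}.$$

**Theorem 6.** *Let $\gamma$ be regular, with $\lambda_1<0<\Lambda(1)$ and $\rho<1$. Then $0<c_-<c_+<\infty$. For each $\epsilon\in(0,1)$ and all sufficiently large $p$,* SASGD

- *converges if $1\le T\le(1-\epsilon)(\log p)/c_+$;*
- *diverges if $(1+\epsilon)(\log p)/c_+\le T\le(1-\epsilon)(\log p)/c_-$;*
- *converges if $T>(\log p)/c_-$.*

*The last statement holds for every $p$.*

*Proof.* Since $\lambda_1<0$, we have $\Lambda(s)<0$ for small $s$, so $c_->0$. At $c=c_*$, (6) reads $\Lambda(s)+(1-s)c_*\ge s\Lambda(1)$. Hence $c_-\le c_*$ and $c_*+2\Lambda(1)\le c_+\le\Lambda(2)$.

The last statement follows from (7). For the first, choose $s\in(1,2]$ with $(1-\epsilon)\Lambda(s)<(s-1)c_+$. As $p\to\infty$, the quantity $p^{1-s}\mathbb E\|B_T\|^s$ tends to zero uniformly over the stated range of $T$. Since $\rho^T\le\rho<1$, the right side of (9) is eventually negative.

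For $c\in(c_-,c_+)$, the function $s\mapsto\psi_s(c)$ is continuous and positive on $(0,2]$. For $s<1$ it is at least $(1-s)(c-c_-)/s$, which tends to infinity as $s\downarrow0$. Thus $\Phi(c)\ge\Psi(c)>0$. If the second statement failed for arbitrarily large $p$, a subsequence of counterexamples would have $(\log p)/T\to c\in(c_-,c_+)$, contradicting Theorem 1. □

The window can be wide. In the five-sample example, at regular learning rates near $1/4$, it is roughly $1.2\log p<T<5500\log p$.

A different global learning rate does not close the window, as long as it is a fixed multiple of $\gamma/p$.

**Corollary 7.** *Fix an irreducible problem and $\eta\in(0,2)$, and let $\gamma_p=\eta\gamma/p$. For almost every $\gamma$, as $T\to\infty$ with $(\log p)/T\to c\in(0,\infty)$,* SASGD *eventually converges if $\Phi(c)<0$ and eventually diverges if $\Phi(c)>0$.*

*Proof.* The round matrix is $R'=(1-\eta)I+\eta R$. If $\Phi(c)<0$, the moment bounds in the proof of Lemma 2 give $\mathbb E\|R\|^s\to0$ for some $s$, which we may take to be at most $1$. Then $\mathbb E\|R'\|^s\le|1-\eta|^s+o(1)<1$.

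If $\Phi(c)>0$ and $\epsilon$ is small, (14) holds for $R'$ with $\eta/4$ in place of $1/2$, because $|\langle v,x\rangle|\le N(x)$. Also $\det R'$ is a polynomial in $\gamma$ of degree at most $mT$ with value $1$ at $0$. So (R2) holds for $R'$ at almost every $\gamma$, and the proof of (15) applies. □

### B. Comparison with one learner on Gaussian regression

The hypotheses of Theorem 6 can be met on every Gaussian regression problem. The harm from averaging is also present for any fixed number of learners.

**Theorem 8.** *Consider Gaussian regression with any $m$, $M$ and $\Sigma\succ0$, and let $L=\|\Sigma\|$.*

*(a) The hypotheses of Theorem 6 hold for all $\gamma$ in a nonempty open subinterval of $(0,2/L)$.*

*(b) For each compact set of positive learning rates there are $\nu,C>0$ such that, for all $p,T\ge2$,*

$$\lambda(p,T)\ge\lambda_1+\frac{\nu}{\sqrt T}-\frac{C+\log p}{T}.$$

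*(c) For every $p\ge2$ there are $\gamma$ and $T$ at which one learner converges and* SASGD *diverges.*

*Proof.* (a) By (2), $\Lambda(s)$ is upper semicontinuous in $\gamma$. The numbers $\mu_n=\min_{\|x\|=1}\mathbb E\|B_nx\|$ are supermultiplicative and continuous in $\gamma$. By (4) with $n_0=1$,

$$\delta^2\,\mathbb E\|B_{n-1}\|\le\mu_n\le\mathbb E\|B_n\|.$$

So $\Lambda(1)=\sup_n\frac1n\log\mu_n$ is also lower semicontinuous, and hence continuous.

For small $\gamma$ we have $\|\mathbb EA^2\|<1$, so $\Lambda(1)<0$. At $\gamma=2/L$, let $v$ be a top unit eigenvector of $\Sigma$. Conditioning on the variables $\langle a_i,v\rangle$ gives

$$\mathbb E|\langle v,Ax\rangle|\ge\mathbb E\big|1-2\chi^2_M/M\big|\cdot|\langle v,x\rangle|.$$

The variable $1-2\chi^2_M/M$ has mean $-1$ and takes both signs, so $\Lambda(1)>0$. Hence $\Lambda(1)$ has a last zero $\gamma_1$ in $(0,2/L)$.

At $\gamma_1$ we have $1\le\mathbb E\|B_n\|\le\delta^{-2}$ for all $n$. The function $e(x)=\liminf_n\mathbb E\|B_nx\|$ is then Lipschitz and homogeneous, and it lies between $\delta^2\|x\|$ and $\delta^{-2}\|x\|$. Fatou's lemma gives $\mathbb Ee(Ax)\le e(x)$. For unit $x$,

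$$\|Ax\|\ge|\langle x,Ax\rangle|,\qquad\langle x,Ax\rangle\overset{d}{=}1-\gamma\langle x,\Sigma x\rangle\chi_M^2/M,\tag{16}$$

so $e(Ax)$ is unbounded and in particular not constant. Strict Jensen's inequality and compactness give $\mathbb E\,e(Ax)^{1/2}\le\theta\,e(x)^{1/2}$ for some $\theta<1$. Thus $\Lambda(1/2)<0$ at $\gamma_1$, and also nearby by upper semicontinuity. Just above $\gamma_1$ we therefore have $\lambda_1<0<\Lambda(1)$ and $\rho<1$.

(b) All constants below are uniform on the compact set. For unit $x$, put $g_n(x)=\mathbb E\log\|B_nx\|$. Applying (10) and submultiplicativity to the first step gives

$$\big|g_n(x)-\mathbb E\log\|B_{n-1}\|\big|\le C.\tag{17}$$

So $g_n$ has oscillation at most $2C$, and $g_n\ge(n-1)\lambda_1-C$. Also $|\lambda_1|$ is bounded.

Let $S_j$ be the logarithm of the norm of learner $j$'s model after $n=T-1$ steps from $x$. Apply (10) to the last step of the learner with the largest $S_j$, conditioning on everything else. This gives

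$$\mathbb E\log\|Rx\|\ge\mathbb E\max\{S_1,S_2\}-\log p-C=g_n(x)+\tfrac12\mathbb E|S_1-S_2|-\log p-C.$$

Reveal the first learner's steps one at a time. Given its current direction $y$, the $t$-th increment of the Doob martingale of $S_1$ is the centered version of

$$\log\|Ay\|+g_{n-t}(Ay/\|Ay\|).$$

Its fourth moment is bounded, by (10) and (17). Its variance is bounded below. Indeed, $\|Ay\|\le C_1$ with probability at least $1/2$ for a suitable $C_1$, while (16) shows that $\|Ay\|\ge C_1e^{2C+1}$ with probability bounded below.

Hence $\operatorname{Var}S_1$ is at least a constant times $n$. By Burkholder's inequality, the fourth central moment of $S_1$ is $O(n^2)$. Inequality (3) applied to $S_1-S_2$ now yields

$$\inf_{\|x\|=1}\mathbb E\log\|Rx\|\ge T\lambda_1+\nu\sqrt T-C-\log p.\tag{18}$$

The left side is at most $T\lambda(p,T)$, which proves (b).

(c) We have $\inf_xg_n(x)\le n\lambda_1\le\mathbb E\log\|B_n\|$. By (17), $\lambda_1$ is thus a locally uniform limit of the continuous functions $\frac1n\mathbb E\log\|B_n\|$ of $\gamma$. It is negative for small $\gamma$, and positive for large $\gamma$ by (10). Let $\gamma_0$ be its first zero.

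Take the constants of (b) on $[\gamma_0/2,\gamma_0]$ and fix $T$ with $\nu\sqrt T>C+\log p$. For $\gamma$ slightly below $\gamma_0$, we have $\lambda_1<0$ while (18) is positive. Divergence follows from the martingale strong law, as in Theorem 1. □

### C. Neural networks

The linear theory also governs nonlinear training near a point $x^*$. Let the data set be finite. Suppose there is a $C^1$ map $y$ into $\mathbb R^m$, with $y(x^*)=0$, such that as $x\to x^*$,

$$y\big(x-\gamma G(x,z)\big)=(I-\gamma H_z)\,y(x)+o(\|y(x)\|),\qquad G(x,z)=O(\|y(x)\|).\tag{19}$$

Taylor expansion verifies (19) in two standard cases.

- Common stationary point: all sample losses are $C^2$ and stationary at $x^*$. Take $y=x-x^*$, and let $H_z$ be the minibatch Hessian.
- Interpolating network: the loss is the squared loss, the residual vector $r(x)$ is $C^1$ and vanishes at $x^*$, and the tangent kernel $\Theta=r'(x^*)r'(x^*)^\top$ is invertible. Take $y=\Theta^{-1/2}r$ and $H_z=\Theta^{1/2}D_z\Theta^{1/2}$, where the diagonal matrix $D_z$ holds the minibatch weights.

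The second case allows a manifold of minima. The next theorem is the counterpart for *SASGD* of the single-learner results of Chemnitz and Engel [3].

**Theorem 9.** *Assume (19) and a finite data set.*

*(a) If $\lambda(p,T)<0$, then with probability tending to one as $x_1\to x^*$,* SASGD *stays in any prescribed neighborhood of $x^*$ and converges to a point where $y=0$.*

*(b) Let $\gamma$ be regular, $T\to\infty$ and $(\log p)/T\to c\in(0,\infty)$, with $\Phi(c)>0$. For each large $T$ there is a neighborhood of $x^*$ that* SASGD *leaves almost surely from every starting point in it with $y\ne0$.*

*Proof.* During a fixed number $n$ of rounds started at $x$, all models stay within $O(\|y(x)\|)$ of $x$. On this scale $y$ is affine up to $o(\|y(x)\|)$, so it commutes with averaging up to that error. Thus $n$ rounds send $y$ to $R_n\cdots R_1y+o(\|y\|)$, uniformly over the finitely many outcomes.

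For (a), use (1) to choose $n$, $s\in(0,1]$ and $\epsilon>0$ with

$$\theta:=\mathbb E\big(\|R_n\cdots R_1\|+\epsilon\big)^s<1.$$

Take a small ball about $x^*$ on which the error above is at most $\epsilon\|y\|$. Let $y_k$ be the value of $y$ after $kn$ rounds, and let $\tau$ be the first $k$ at which the iterate is outside the ball. Then $\mathbb E[\|y_k\|^s;\tau>k]\le\theta^k\|y_0\|^s$, so

$$\mathbb E\Big(\sum_{k<\tau}\|y_k\|\Big)^s\le\frac{\|y_0\|^s}{1-\theta}.$$

The path length up to $\tau$ is at most $C\sum_{k<\tau}\|y_k\|$. With probability tending to one it is less than half the radius. On that event $\tau=\infty$, the iterates converge, and $y_k\to0$.

For (b), the matrix $R$ takes finitely many values, and all are invertible by (R2). On a small enough ball, one round therefore changes $\log N(y)$ by a bounded amount that is within $1$ of $\log(N(Ry)/N(y))$. By (15), this increment has a uniformly positive conditional mean for large $T$. On the event that the iterates stay in the ball forever, the martingale strong law gives $N(y)\to\infty$ almost surely. Since $y$ is bounded on the ball, that event has probability zero. □

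At a bad stationary point, instability is desirable. Consider the loss $\frac14(ax^2-b)^2$ on a finite set of samples $(a,b)$, with $M=1$, and put $\xi=ab$. If $\mathbb E\xi>0$, the origin is a local maximum of the objective, and $A=1+\gamma\xi$ there. Suppose $\gamma|\xi|<1$ and the signal is weak enough that $\mathbb E\log(1+\gamma\xi)<0$. One learner is then attracted to the origin, an instance of the stochastic collapse studied in [4], [23].

Here $A$ is nonconstant, positive and bounded away from zero, so $\gamma$ is regular and $\Lambda(1)=\log\rho>0$. As in the proof of Theorem 6, $\Phi(c)>0$ for $c_-<c\le c_*$, and (5) gives the same for $c>c_*$. By (7) and Theorem 9, the origin attracts *SASGD* whenever $T>(\log p)/c_-$. It repels *SASGD* for large $p$ when $T\sim\theta\log p$ with $0<\theta<1/c_-$. Removing this trap thus takes a number of learners exponential in $T$.

### D. Aggregation by the median

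The dependence on $p$ enters through the learners with the largest errors. A coordinatewise median, which requires gathering the values rather than summing them, removes the window for long intervals.

**Theorem 10.** *In the setting of Section II-A, suppose $\lambda_1<0$. There is $T_0$, independent of $p$, such that aggregation by the coordinatewise median gives $x_k\to0$ almost surely for all $p$ and all $T\ge T_0$.*

*Proof.* Choose $s\le1$ with $\Lambda(s)<0$. At least half of any $p$ numbers $t_j$ are at least as large in absolute value as their median. Hence $|\operatorname{med}_jt_j|^s\le\frac2p\sum_j|t_j|^s$. Summing over coordinates gives

$$\mathbb E\|x_{k+1}\|^s\le2m\,\mathbb E\|B_T\|^s\;\mathbb E\|x_k\|^s.$$

The factor $2m\,\mathbb E\|B_T\|^s$ is below one for all large $T$, and then $\sum_k\mathbb E\|x_k\|^s<\infty$. □

## V. Conclusion

Under linear multiplicative noise and for almost every learning rate, the limiting exponent of *SASGD* on each irreducible block is determined by three things: the moment exponents of one learner, the rate of gradient descent, and $(\log p)/T$. Sample complexity need not increase with $T$, and averaging can turn convergent learners into a divergent system. The first moment of a single run marks the boundary of safe averaging. None of this conflicts with the bound of [5], which assumes bounded gradient variance and restricted learning rates.

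Theorem 1 concerns a fixed problem, and we give no rate for its limit that is uniform in the dimension. The range of learning rates in Theorem 8(a) may be narrow. Our nonlinear results are local and require all sample gradients to vanish at the point considered, so we do not claim that they explain the experiments of [5]. Letting the dimension grow with $T$, and following the dynamics after an unstable minimum has been left, remain open.
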